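\documentclass{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\tilde{O}}
\DeclareMathOperator{\vect}{vec}

\title{Quantum Slow Feature Analysis with optimal dependence on the spectrum of the data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum Slow Feature Analysis, introduced by Kerenidis and Luongo, prepares the state of a whitened $d$-dimensional dataset projected on its $r$ slow features. The best known running time is $\tO(\mu\sqrt{d/r}\,\kappa/\gamma)$, where $\mu$ is the QRAM normalization, $\kappa$ the condition number and $\gamma$ the spectral gap. We reduce it to $\tO(\mu\max_j\sqrt j\,\kappa_j/\gamma_j)$, where $\kappa_j$ and $\gamma_j$ are the condition number and the gap that remain when the $(j-1)r$ worst directions are ignored. Up to logarithms this is never larger, and it saves the whole factor $\sqrt{d/r}$ as soon as $\kappa_j/\gamma_j$ decays like $j^{-1/2}$. The two covariance matrices need not commute, and the two sequences need not be known. We prove a matching lower bound for every pair of sequences, in the range $\mu\le\sqrt{d/r}$. It holds against algorithms that may query every cell of the QRAM.
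\end{abstract}

\section{Introduction}
Slow Feature Analysis (SFA) reduces the dimension of a dataset by keeping the directions in which related samples differ least. The quantum version of Kerenidis and Luongo \cite{KL18}, called QSFA, whitens the data, projects on the slow directions and amplifies the result. Whitened data has the same weight in all $d$ directions, so keeping $r$ of them takes about $\sqrt{d/r}$ rounds of amplification. Every round pays for the smallest singular value of the data and for the smallest gap. In this work we determine how much of this cost is necessary.

The first contribution is a faster algorithm for the same task, with the same input and accuracy. It discards most directions with cheap, heavily regularized tests, and spends the full condition number and gap only on the few directions that require them. For example, with a constant gap and equally spaced covariance eigenvalues, the cost of extracting one feature drops from $\tO(\mu d)$ to $\tO(\mu\sqrt d)$.

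The second contribution is a lower bound showing that the new running time is optimal, up to logarithmic factors, jointly in $\mu$ and in the shape of the two spectra. As a by-product of the two proofs, we also obtain a bound with no explicit polynomial dependence on $d$ when the graph of related samples is known and well connected.

We work in the model of \cite{KL18}. A matrix stored in QRAM is a table, readable in superposition, which contains the entries of the matrix and trees of partial sums of powers of their absolute values \cite{KP17}. All proofs are in the appendices.

\paragraph{Previous work}
Theorem 3 of \cite{KL18} states the running time
\begin{equation}\label{eq:KL}
\tO\Big(\Big(\kappa\,\mu(X)+\frac{\mu(X)+\mu(\dot X)}{\delta\theta}\Big)\frac{\norm{Z}_F}{\norm{Y}_F}\Big),
\end{equation}
where $X,\dot X,Z,Y$ are the data, derivative, whitened and output matrices defined below, $\theta$ is the slowness threshold and $\delta$ its relative precision. The product rule behind \eqref{eq:KL} takes factors of norm one, which scales the whitened derivatives down by $\kappa$. In terms of the absolute precision $\gamma$ on the unscaled slowness values, and with $\norm Z_F=\sqrt d$, the bound reads
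\begin{equation}\label{eq:old}
\tO\Big(\frac{\mu\kappa}{\gamma}\cdot\frac{\sqrt d}{\norm{Y}_F}\Big).
\end{equation}
Section \ref{sec:lower} shows that the rescaling cannot be omitted.

To our knowledge \eqref{eq:old} has not been improved. It also follows from amplitude amplification and the recent transformation of matrix pairs by Ahammad \cite{Aha26}, which builds on the CS decomposition \cite{PS81} and the quantum polar decomposition \cite{GSLW19,QR21}. That paper proves that the product of condition number and inverse precision is necessary when the matrices are given as black-box block encodings. Low \cite{Low26} estimates a generalized eigenvalue from a prepared state. Quantum algorithms for the related discriminant analysis appear in \cite{CD16,YGL21}, and a quantum-inspired SFA algorithm, polynomial in $d$, in \cite{CXB20}.

For functions of a single matrix, treating easy directions cheaply is the idea of variable-time amplitude amplification \cite{Amb10,CGJ19}; see \cite{DLS26} for recent linear system solvers that go beyond the condition number. There all the tests are diagonal in one basis. In SFA the ill-conditioned directions and the slow directions are eigenvectors of two matrices that need not commute, and our main technical work is to overcome this.

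\paragraph{Classical Slow Feature Analysis}
Let $X\in\R^{n\times d}$ have rank $d$, and let $\dot X\in\R^{n'\times d}$. In applications the rows of $X$ are samples and the rows of $\dot X$ are differences of related samples, for instance samples with the same label \cite{Ber05}. Our main theorem holds for any two matrices. We assume $\norm X,\norm{\dot X}\le1$ in spectral norm, and that all singular values of $X$ are at least $1/\kappa$. Put
\[
B=X^TX,\qquad Z=XB^{-1/2},\qquad \dot Z=\dot XB^{-1/2},\qquad A=\dot Z^T\dot Z .
\]
The singular values $\sigma_1\le\dots\le\sigma_d$ of $\dot Z$ are the \emph{slowness values}. Fix $\theta,\gamma>0$ with $\sigma_1\le\theta$ and $\theta+\gamma\le1$. An \emph{$[a,b]$-filter} is a function $f:\R\to[0,1]$ equal to $1$ on $(-\infty,a]$ and to $0$ on $[b,\infty)$. The reduced dataset is
\[
Y=Z\,f(A^{1/2})\qquad\text{for a $[\theta,\theta+\gamma]$-filter }f.
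\]
As in \cite{KL18}, no requirement is placed on the directions inside the window. If no $\sigma_i$ lies in $(\theta,\theta+\gamma)$, we call the input \emph{gapped}. In that case $Y$ is exactly the projection of $Z$ on the slow features, and $\norm Y_F^2$ is their number. We write $\vect(M)=\sum_{i,j}M_{ij}\ket i\ket j$ and $\ket M=\vect(M)/\norm M_F$.

\paragraph{Quantum algorithms for linear algebra}
A \emph{block encoding} of $M$ is a circuit whose top left block is $M$. Let $s_p(M)=\max_i\sum_j|M_{ij}|^p$, where $s_0$ counts nonzero entries. The parameter $\mu(M)$ is the minimum of $\norm M_F$ and of $\sqrt{s_{2p}(M)s_{2-2p}(M^T)}$ over a fixed finite set of $p\in[0,1]$, which we take to contain $0$. Throughout, $\mu\ge\max\{1,\mu(X),\mu(\dot X)\}$. The notation $\tO$ hides factors polylogarithmic in $n,n',d,\mu,\kappa,1/\gamma$ and in the inverses of the error parameters. We use two known results.

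\begin{theorem}[Matrix transformations \cite{KP17,CGJ19,GSLW19}]\label{thm:tools}
The QRAM gives block encodings of $X/\mu$ and $\dot X/\mu$ of cost $\tO(1)$. Transposes, products and averages of block-encoded matrices have block encodings, and the costs add. If $M=\sum_is_iu_iv_i^T$ has a block encoding of cost $t$, then:
\begin{enumerate}
\item[(i)] For $s,\varepsilon\in(0,1)$ there is an odd polynomial $p$, with $|p|\le1$ on $[-1,1]$ and $p\ge1-\varepsilon$ on $[s,1]$, such that $p(M):=\sum_ip(s_i)u_iv_i^T$ has a block encoding of cost $\tO(t/s)$.
\item[(ii)] For $0<b-a\le1$ and symmetric $M$, there is an $[a,b]$-filter $f$, independent of $M$, such that $f(M)$ is block-encoded to error $\varepsilon$ at cost $\tO(t/(b-a))$. For $a>0$ the same holds for $f((M^TM)^{1/2})$ and arbitrary $M$.
\end{enumerate}
Both are polynomial transformations, and an error $\varepsilon'$ in $M$ changes a transformation of degree $k$ by $O(k\sqrt{\varepsilon'})$.
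\end{theorem}

\begin{theorem}[Amplitude amplification and estimation \cite{BHMT02}]\label{thm:aa}
Suppose the output of a circuit has a flagged component of unknown norm $a$. One round of amplification uses the circuit or its inverse three times and multiplies this component by $3-4a^2$. With high probability, $\tO(1/a)$ uses produce the normalized component, $\tO(1/\eta)$ uses give $a$ to additive error $\eta$, and $\tO(1/(\eta a))$ uses give $a$ to relative error $\eta$.
\end{theorem}

\section{Quantum Slow Feature Analysis}\label{sec:main}
We describe the two spectra in groups of $r$ directions. A \emph{profile} consists of an integer $1\le r\le d$ and two sequences of length $J=\lceil d/r\rceil$,
\[
\kappa=\kappa_1\ge\dots\ge\kappa_J\ge1,\qquad \gamma=\gamma_1\le\dots\le\gamma_J\le1-\theta .
\]
An input \emph{fits} the profile if, for every $j$, at most $(j-1)r$ singular values of $X$ are smaller than $1/\kappa_j$, and at most $jr$ slowness values are smaller than $\theta+\gamma_j$. Nothing is assumed about the singular vectors. We set
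\[
\Lambda=\max_{1\le j\le J}\sqrt j\;\frac{\kappa_j}{\gamma_j}.
\]

The algorithm works with
\begin{equation}\label{eq:QG}
\tau=\theta+\gamma/2,\qquad Q=\dot X^T\dot X-\tau^2B,\qquad G=\dot X^T\dot X+\tau^2B .
\end{equation}
The form $Q$ is negative on slow features. For $\Gamma=g(G+\lambda^2I)$, filtering the matrix $\Gamma^{-1/2}Q\Gamma^{-1/2}$ at a constant threshold costs $\tO(\mu/(g\lambda))$. A suitable choice of $g$ and $\lambda$ leaves only $O(jr)$ directions and costs $\tO(\mu\kappa_j/\gamma_j)$. We therefore lower $g$ and $\lambda$ gradually, and amplify once whenever the bound on the number of surviving directions has dropped by a factor of nine.

The obstacle is that the surviving subspace rotates as $\lambda$ changes, so a plain product of filters may destroy the slow features. We show that along a path of polylogarithmic length, each surviving subspace overlaps its predecessor by an inverse logarithm in every direction. A singular value transformation turns this weak overlap into an almost lossless transfer. What arrives at the end is a distorted copy of the slow subspace, and a short series removes the distortion to any precision. This gives our main result.

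\begin{theorem}[QSFA]\label{thm:main}
Let $X$ and $\dot X$ be stored in QRAM, and let $\theta,\gamma,\kappa$ and $\epsilon,\eta\in(0,1)$ be given. There are a $[\theta,\theta+\gamma]$-filter $f$, independent of the data, and a quantum algorithm with the following property. For every profile that the input fits, with probability at least $0.99$ the algorithm outputs a state $\epsilon$-close to $\ket Y$, where $Y=Zf(A^{1/2})$, in time
\[
\tO\Big(\mu\,\Lambda\,\frac{\sqrt r}{\norm Y_F}\Big).
\]
An estimate of $\norm Y_F$ with relative error $\eta$ costs a further factor $1/\eta$. The algorithm is not given the profile.
\end{theorem}

Every input fits the profile with $r=d$, for which the theorem gives \eqref{eq:old}. So the new bound is never worse, up to logarithms.

\begin{corollary}\label{cor}
On a gapped input with $r$ slow features, $\ket Y$ is prepared in time $\tO(\mu\Lambda)$. In particular the time is always
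\[
\tO\Big(\frac{\mu}{\gamma}\Big(\kappa+\frac{\norm{X^+}_F}{\sqrt r}\Big)\Big),
\]
and it is $\tO(\mu\kappa/\gamma)$ if the input fits a profile with $\kappa_j/\gamma_j=O(j^{-1/2}\kappa/\gamma)$.
\end{corollary}

For the displayed bound, take $\gamma_j=\gamma$ and let $1/\kappa_j$ be the $((j-1)r+1)$-th smallest singular value of $X$. Then $\sqrt j\,\kappa_j\le\sqrt{2/r}\,\norm{X^+}_F$ for $j\ge2$. In the example of the introduction, $r=1$ and $B$ has eigenvalues $j/d$, so $\kappa_j=\sqrt{d/j}$ and $\Lambda=O(\sqrt d)$.

\section{A lower bound in the QRAM model}\label{sec:lower}
A QRAM reveals more than a block encoding does, since it stores precomputed norms and allows access to single entries. We neutralize the norms by hiding the input in the signs of the entries. Each hidden row is a Hadamard vector, and a new slow feature appears exactly when one of several rare Hadamard vectors occurs slightly too seldom. Detecting this combines approximate counting \cite{NW99} with the surjectivity problem \cite{BM12}, and their costs multiply.

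\begin{theorem}[Optimality]\label{thm:lower}
Fix any profile with $r\ge2$, $\kappa_J\ge4$ and $\theta+\gamma_J\le1/2$, and let $2\le\mu\le\sqrt{d/r}$. There is a family of gapped inputs that fit the profile, with $\norm X=\norm{\dot X}=1$, with $\mu(X),\mu(\dot X)\le\mu$ and with between $r/3$ and $r$ slow features, on which preparing $\ket Y$ to trace distance $1/10$ requires
\[
\Omega(\mu\Lambda)
\]
queries to the QRAM. The rows of $\dot X$ are differences of known pairs of samples with equal labels, and $n'\le n=\mathrm{poly}(d,\kappa,1/\gamma)$.
\end{theorem}

On this family Theorem \ref{thm:main} runs in time $\tO(\mu\Lambda)$, so the two bounds match. Taking $d=8$, $r=\mu=2$, $\theta=1/4$ and $\gamma=\delta\theta$ gives the lower bound $\Omega(\kappa/\delta)$. If the threshold in \eqref{eq:KL} referred to the unscaled matrix $\dot Z$, that expression would be $\tO(\kappa+1/\delta)$ here. Hence that reading of \eqref{eq:KL} cannot hold for an arbitrary choice of pairs.

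\section{Using the graph of pairs}
If the pairs are known, then $\dot X=DX$ for a known multiple $D$ of the incidence matrix of a graph. Slow features take nearly equal values on adjacent samples, so they overlap the low eigenspace of the Laplacian $D^TD$. This observation underlies spectral regression \cite{CHH07}, which has a quantum version for neighborhood preserving embedding \cite{PWL21}. The Laplacian eigenvectors are not themselves slow features, but the last step of our algorithm needs only the overlap.

\begin{theorem}[QSFA with a known graph]\label{thm:graph}
Suppose that $\dot X=DX$, and that an isometry $E\in\R^{n\times N}$ with a block encoding of cost $\tO(1)$ satisfies $\norm{Dy}\ge2\tau\norm{(I-EE^T)y}$ for all $y$. Then the conclusions of Theorem \ref{thm:main} hold with running time $\tO\big(\mu\kappa\sqrt N/(\gamma\norm Y_F)\big)$.
\end{theorem}

For $K$ classes, let the columns of $E$ be the normalized class indicators. The hypothesis then says that the $(K+1)$-th smallest eigenvalue of $D^TD$ is at least $4\tau^2$. With $\Omega(K)$ slow features the time is $\tO(\mu\kappa/\gamma)$, for any class sizes and any sampled pairs that meet this condition. The instances of Theorem \ref{thm:lower} show that this is optimal too.

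\section{Discussion}
The cost of QSFA is governed by the number of hard directions together with their hardness. Since Theorem \ref{thm:main} assumes no relation between $X$ and $\dot X$, it applies to any generalized eigenvalue problem whose two matrices are given by their factors.

Our results are asymptotic. We have not optimized the logarithmic factors, and we make no claim about running times on MNIST. The theorems concern the state of the reduced dataset, and do not address the projection of a single test vector. The lower bound leaves open the range $\sqrt{d/r}<\mu\le\sqrt d$, which matters only when $r$ grows.

\begin{thebibliography}{BHMT02}\small
\bibitem[AA05]{AA05} S. Aaronson and A. Ambainis. Quantum search of spatial regions. \emph{Theory of Computing}, 1, 2005.
\bibitem[Aha26]{Aha26} M. Ahammad. QPSVT: Quantum pairwise singular value transformation. arXiv:2612.20026.
\bibitem[Amb02]{Amb02} A. Ambainis. Quantum lower bounds by quantum arguments. \emph{J. Comput. Syst. Sci.}, 64, 2002.
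\bibitem[Amb10]{Amb10} A. Ambainis. Variable time amplitude amplification and a faster quantum algorithm for solving systems of linear equations. arXiv:1010.4458.
\bibitem[Ber05]{Ber05} P. Berkes. Pattern recognition with slow feature analysis. \emph{CogPrints}, 4104, 2005.
\bibitem[BHMT02]{BHMT02} G. Brassard, P. H{\o}yer, M. Mosca, and A. Tapp. Quantum amplitude amplification and estimation. \emph{Contemp. Math.}, 305, 2002.
\bibitem[BM12]{BM12} P. Beame and W. Machmouchi. The quantum query complexity of AC$^0$. \emph{Quantum Inf. Comput.}, 12, 2012.
\bibitem[CD16]{CD16} I. Cong and L. Duan. Quantum discriminant analysis for dimensionality reduction and classification. \emph{New J. Phys.}, 18, 2016.
\bibitem[CGJ19]{CGJ19} S. Chakraborty, A. Gily\'en, and S. Jeffery. The power of block-encoded matrix powers. \emph{ICALP}, 2019.
\bibitem[CHH07]{CHH07} D. Cai, X. He, and J. Han. Spectral regression for efficient regularized subspace learning. \emph{ICCV}, 2007.
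\bibitem[CXB+20]{CXB20} D. Chen, Y. Xu, B. Baheri, et al. Quantum-inspired classical algorithm for slow feature analysis. arXiv:2012.00824.
\bibitem[DLS26]{DLS26} A. M. Dalzell, J. Li, and Y. Su. Faster quantum linear system solver beyond the condition number. arXiv:2607.07691.
\bibitem[GSLW19]{GSLW19} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe. Quantum singular value transformation and beyond. \emph{STOC}, 2019.
\bibitem[KL18]{KL18} I. Kerenidis and A. Luongo. Classification of MNIST dataset with quantum slow feature analysis. arXiv:1805.08837.
\bibitem[KLM+14]{KLM14} M. Kapralov, Y. T. Lee, C. Musco, C. Musco, and A. Sidford. Single pass spectral sparsification in dynamic streams. \emph{FOCS}, 2014.
\bibitem[KP17]{KP17} I. Kerenidis and A. Prakash. Quantum gradient descent for linear systems and least squares. arXiv:1704.04992.
\bibitem[Li98]{Li98} R.-C. Li. Relative perturbation theory II: Eigenspace and singular subspace variations. \emph{SIAM J. Matrix Anal. Appl.}, 20, 1998.
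\bibitem[Low26]{Low26} G. H. Low. Multivariate quantum signal processing. arXiv:2610.01125.
\bibitem[NW99]{NW99} A. Nayak and F. Wu. The quantum query complexity of approximating the median and related statistics. \emph{STOC}, 1999.
\bibitem[PS81]{PS81} C. C. Paige and M. A. Saunders. Towards a generalized singular value decomposition. \emph{SIAM J. Numer. Anal.}, 18, 1981.
\bibitem[PWL+21]{PWL21} S.-J. Pan, L.-C. Wan, H.-L. Liu, et al. Quantum algorithm for neighborhood preserving embedding. arXiv:2110.11541.
\bibitem[QR21]{QR21} Y. Quek and P. Rebentrost. Fast algorithm for quantum polar decomposition, pretty-good measurements, and the Procrustes problem. arXiv:2106.07634.
\bibitem[See19]{See19} A. Seelmann. Semidefinite perturbations in the subspace perturbation problem. \emph{J. Operator Theory}, 81, 2019.
\bibitem[YGL21]{YGL21} K. Yu, G.-D. Guo, and S. Lin. Quantum dimensionality reduction by linear discriminant analysis. arXiv:2103.03131.
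\end{thebibliography}

\appendix
\section{Quantum Slow Feature Analysis}
Here we prove Theorems \ref{thm:main} and \ref{thm:graph}. A circuit \emph{prepares $M$ at scale $\nu$} if the component of its output with all ancillas zero is $\vect(M)/\nu$. Applying block encodings of $M_1$ and $M_2^T$ to the two registers, with fresh ancillas, then prepares $M_1MM_2$ at the same scale. For symmetric $M$ we write $[M\le c]$ for the spectral projector on $(-\infty,c]$, and similarly $[M>c]$.

\medskip\noindent\emph{Precision.}
We analyze ideal filters and polar factors. Each matrix that we prepare is a sum of products of $\tO(1)$ contractions. Each of these comes from polynomial transformations of polynomially bounded degree, nested to depth at most three. By Theorem \ref{thm:tools}, inverse polynomial precision in the subroutines makes every prepared matrix correct to Frobenius error $\epsilon\eta/100$, and it costs only logarithmic factors. Amplification changes the scale but not the prepared matrix. Since $\norm Y_F\ge1$, these errors are harmless.

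\medskip\noindent\emph{Regularized whitening.}
We use the stacking construction of \cite{PS81,Aha26}, with an added ridge term. For $0\le\lambda\le1$, stack $\dot X$, $\tau X$ and $\lambda I$ vertically. The resulting matrix, divided by $\sqrt3\mu$, has a block encoding of cost $\tO(1)$. Its Gram matrix is $G+\lambda^2I$, and $G\succeq(\tau/\kappa)^2I$. By Theorem \ref{thm:tools}(i), its polar factor $\Psi$ is block-encoded at cost
\begin{equation}\label{eq:cost}
\tO\big(\mu/\max\{\lambda,\tau/\kappa\}\big).
\end{equation}
So is the contraction $\Psi^T\mathrm{diag}(I,-I,0)\Psi=(G+\lambda^2I)^{-1/2}Q(G+\lambda^2I)^{-1/2}$. Taking $\lambda=0$, we obtain
\[
H=G^{-1/2}QG^{-1/2}\qquad\text{and}\qquad U=\tau XG^{-1/2}
\]
at cost $\tO(\mu\kappa/\tau)$. Likewise $Z$, the polar factor of $X$, costs $\tO(\mu\kappa)$.

Write $U=ZC$ with $C=\tau B^{1/2}G^{-1/2}$, and let $O$ be the orthogonal polar factor of $C$. We have $C^TC=(I-H)/2$ and $CC^T=\tau^2(A+\tau^2I)^{-1}$. Therefore
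\begin{equation}\label{eq:O}
OHO^T=(A-\tau^2I)(A+\tau^2I)^{-1},\qquad U=ZO\sqrt{(I-H)/2}.
\end{equation}
Let $\mathcal S$ be the range of $[H\le0]$. A \emph{guide} is a contraction $W$ with $d$ rows such that $\norm{W^Ta}^2\ge\norm a^2/4$ for all $a\in\mathcal S$.

\subsection{From a guide to the output}

\begin{lemma}\label{lem:finish}
Let $W$ be a guide with a block encoding of cost $\tO(\mu\kappa/\gamma)$, and suppose that $W$ is prepared at scale $\nu$ and cost $t$. Let $k=\lceil\log_{4/3}(100/(\epsilon\eta))\rceil$. Then a matrix $Y'$ with $\norm{Y'-Y}_F\le\epsilon\eta\norm Y_F/100$ is prepared at scale $k\nu$ and cost $t+\tO(\mu\kappa/\gamma)$. The filter that defines $Y$ does not depend on $W$ or on the data.
\end{lemma}

\begin{proof}
Cut $[-\gamma/(4\tau),0]$ into $k+1$ equal intervals, and let $f_0,\dots,f_k$ be filters for them from left to right. The matrices $S_i=f_i(H)$ have range in $\mathcal S$, satisfy $S_iS_{i+1}=S_i$, and cost $\tO(\mu\kappa/\gamma)$. Put $f(\sigma)=f_0\big((\sigma^2-\tau^2)/(\sigma^2+\tau^2)\big)$ for $\sigma\ge0$. Since $(\theta^2-\tau^2)/(\theta^2+\tau^2)\le-\gamma/(4\tau)$, this defines a $[\theta,\theta+\gamma]$-filter. By \eqref{eq:O}, $Y=ZOS_0O^T$.

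Let $R=I-WW^T$. To block-encode it, apply the encoding of $W^T$, mark success on an extra ancilla, and undo the encoding. Define $P_0=S_0$ and $P_{i+1}=P_iRS_{i+1}$. Then $P_i=P_iS_{i+1}=P_iWW^TS_{i+1}+P_{i+1}$, so
\[
S_0-P_k=\sum_{i=0}^{k-1}P_i\,W\,(W^TS_{i+1}).
\]
Applying the average of the $k$ operators $P_i\otimes S_{i+1}W$ therefore prepares $S_0-P_k$ at scale $k\nu$. The compression of $R$ to $\mathcal S$ has norm at most $3/4$. Hence $\norm{P_k}_F\le(3/4)^k\norm{S_0}_F=(3/4)^k\norm Y_F$.

The row and column spaces of $S_0-P_k$ lie in $\mathcal S$. By \eqref{eq:O}, $\mathcal S$ is spanned by right singular vectors of $U$ with singular values at least $1/\sqrt2$. So Theorem \ref{thm:tools}(i) gives a matrix $\hat U$ that agrees with $ZO$ on $\mathcal S$ to any desired precision. We multiply by $\hat U$ on the left and by $\hat U^TZ$ on the right, and obtain $Y'=ZO(S_0-P_k)O^T$.
\end{proof}

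\begin{proof}[Proof of Theorem \ref{thm:graph}]
Let $a\in\mathcal S$, $v=G^{-1/2}a$ and $y=Ua=\tau Xv$. From $a^THa\le0$ we get $\norm y^2\ge\norm a^2/2$ and $\norm{\dot Xv}\le\norm y$. Thus $\norm{Dy}\le\tau\norm y$, and the hypothesis gives $\norm{E^Ty}^2\ge\frac34\norm y^2\ge\frac38\norm a^2$. So $W=U^TE$ is a guide. Starting from the maximally entangled state of dimension $N$, it is prepared at scale $\sqrt N$ and cost $\tO(\mu\kappa/\tau)$. Lemma \ref{lem:finish} and Theorem \ref{thm:aa} finish the proof.
\end{proof}

\subsection{Constructing a guide}
The next lemma controls the rotation caused by a small change of regularization. Its first half treats a semidefinite perturbation (compare \cite{See19}). Its second half uses a Sylvester equation, as in relative perturbation theory \cite{Li98}. No spectral gap is assumed, and the norm of the matrix enters only through a logarithm.

\begin{lemma}\label{lem:overlap}
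Let $M'$ be symmetric, let $T\succ0$ satisfy $I\preceq T^{-2}\preceq(1+\xi)I$, and put $M=TM'T$. Let $0<w\le\xi\le1$, $1\le c\le2$ and $\Omega\ge\norm{M'}+4$. Every unit vector $a$ in the range of $[M'\le c-2w]$ satisfies
\[
\norm{[M\le c]\,a}\ \ge\ \frac{w}{2\xi}-\xi\Big(3+\ln\frac\Omega w\Big).
\]
\end{lemma}

\begin{proof}
Put $\tilde M=M'-cT^{-2}$, and consider the projectors $\Pi'=[M'\le c-2w]$, $\tilde\Pi=[\tilde M\le-w]$ and $P=[M>c]$.

We first compare $\Pi'$ with $\tilde\Pi$. Let $M_1=\tilde M+wI$ and $M_2=M'-(c-2w)I$, so that $I-\tilde\Pi=[M_1>0]$ and $\Pi'=[M_2\le0]$. The difference $\Delta=M_2-M_1=wI+c(T^{-2}-I)$ has spectrum in $[w,w+2\xi]$. Write $\cos\phi=\norm{(I-\tilde\Pi)\Pi'}$. If this norm is nonzero, take unit singular vectors $x$ and $y$, in the ranges of $\Pi'$ and $I-\tilde\Pi$, with $(I-\tilde\Pi)x=y\cos\phi$ and $\Pi'y=x\cos\phi$. Then
\[
y^TM_2x=(x^TM_2x)\cos\phi\le0,\qquad y^TM_1x=(y^TM_1y)\cos\phi\ge0 .
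\]
Split $y$ into $x\cos\phi$ and a vector of norm $\sin\phi$ orthogonal to $x$. Since $\norm{\Delta-(w+\xi)I}\le\xi$, we get
\[
0\ge y^T\Delta x\ge w\cos\phi-\xi\sin\phi.
\]
In all cases, therefore, $\norm{\tilde\Pi a}\ge\sin\phi\ge w/(2\xi)$.

Next we bound $\norm{P\tilde\Pi}$. Let $M_+\succ0$ be the restriction of $M-cI$ to the range of $P$. Let $M_-$ be the restriction of $-\tilde M$ to the range of $\tilde\Pi$; its spectrum lies in $[w,\Omega]$. Put $V=PT^{-1}\tilde\Pi$ and $F=P(T-T^{-1})\tilde\Pi$, so that $\norm F\le\xi$. The identity $(M-cI)T^{-1}=T\tilde M$ gives $M_+V+VM_-=-FM_-$. Hence
\[
V=-\int_0^\infty e^{-tM_+}FM_-e^{-tM_-}\,dt,\qquad
\norm V\le\xi\int_0^\infty\max_{w\le s\le\Omega}se^{-ts}\,dt\le\xi\Big(2+\ln\frac\Omega w\Big).
\]
For the last inequality, bound the integrand by $\Omega$ for $t\le1/\Omega$, by $1/t$ up to $t=1/w$, and by $we^{-tw}$ afterwards. Also $\norm{P\tilde\Pi-V}\le\norm{T^{-1}-I}\le\xi$. The lemma now follows from $\norm{\tilde\Pi a}\le\norm{\tilde\Pi P}+\norm{(I-P)a}$.
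\end{proof}

For now, assume that the profile is known. Set
\[
\rho_j=\theta+\gamma_j,\qquad g_j=\frac{\gamma_j}{12\rho_j},\qquad\lambda_j=\frac{\rho_j}{\kappa_j}.
\]
Both $g_j$ and $\lambda_j$ are nondecreasing in $j$ and at most $1$.

\begin{lemma}\label{lem:count}
Suppose that at most $2jr$ singular values of $X$ are below $1/\kappa_j$, and at most $jr$ slowness values are below $\rho_j$. If $0\prec\Gamma\preceq g_j(G+\lambda_j^2I)$, then $\Gamma^{-1/2}Q\Gamma^{-1/2}$ has at most $3jr$ eigenvalues below $2$.
\end{lemma}

\begin{proof}
On a subspace of codimension at most $3jr$ we have both $\norm{Xv}\ge\norm v/\kappa_j$ and $\norm{\dot Xv}\ge\rho_j\norm{Xv}$. There $\tau\norm{Xv}$ and $\lambda_j\norm v$ are at most $\norm{\dot Xv}$, so $v^T\Gamma v\le3g_j\norm{\dot Xv}^2$. Since $\rho_j-\tau\ge\gamma_j/2$,
\[
v^TQv\ge\Big(1-\frac{\tau^2}{\rho_j^2}\Big)\norm{\dot Xv}^2\ge\frac{\gamma_j}{2\rho_j}\norm{\dot Xv}^2\ge2\,v^T\Gamma v .
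\]
The min-max principle gives the claim.
\end{proof}

\noindent\emph{The path.}
We use a chain of decreasing ridge terms, a device familiar from spectral sparsification \cite{KLM14}. Let $q\ge1$ be the least integer with $9^qr\ge d$, and put $j_i=9^{q-i}$. For $1\le i\le q$ we have $j_i\le J$. Start at $g=\lambda=1$. In a \emph{step}, we divide one of $g$ and $\lambda^2$ by a factor in $[1,1+\xi]$, where $\xi$ is fixed below. \emph{Stage} $i$ moves to $(g_{j_i},\lambda_{j_i})$ in as few steps as possible, and at least one. The last stage goes on to $\lambda^2=\xi\tau^2/\kappa^2$, and then sets $\lambda=0$ in one further step.

Let $L$ be the total number of steps, let $\Gamma_\ell$ be the value of $g(G+\lambda^2I)$ after step $\ell$, and put $H_\ell=\Gamma_\ell^{-1/2}Q\Gamma_\ell^{-1/2}$. The matrices $\Gamma_\ell$ commute, and $\Gamma_\ell\preceq\Gamma_{\ell-1}\preceq(1+\xi)\Gamma_\ell$. Thus $H_{\ell-1}=TH_\ell T$, where $T=(\Gamma_\ell\Gamma_{\ell-1}^{-1})^{1/2}$ is as in Lemma \ref{lem:overlap}. Moreover $\norm{H_\ell}\le12/\gamma$ and $H_L=H/g_1$.

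Put $w=1/(8L)$, $\Omega=12/\gamma+4$ and $\mathcal L=1+\ln(d\kappa/\gamma)$. Since $g$ drops by a factor of at least $12$, we have $w\le\xi$. Both $\xi/w$ and $3+\ln(\Omega/w)$ are $O(\mathcal L+\ln(1/\xi))$. Take $\xi=\xi_0/\mathcal L^2$ for a small enough absolute constant $\xi_0$. Then the bound of Lemma \ref{lem:overlap} is at least $\beta:=w/(4\xi)$, and both $L$ and $1/\beta$ are $\tO(1)$.

\begin{lemma}\label{lem:guide}
There are contractions $M_1,\dots,M_q$ such that $M_i$ has a block encoding of cost $\tO(\mu\kappa_{j_i}/\gamma_{j_i})$ and $W=M_q\cdots M_1$ is a guide. This holds whether or not the input fits the profile. If the hypothesis of Lemma \ref{lem:count} holds for $j=j_i$, then $M_i$ has rank at most $3j_ir$.
\end{lemma}

\begin{proof}
Let $c_\ell=2-4w\ell\in[3/2,2]$ and $\Pi_\ell=[H_\ell\le c_\ell]$. Let $F_\ell^+$ be a $[c_\ell,c_\ell+w]$-filter of $H_\ell$, and let $F_\ell^-$ be a $[c_\ell-w,c_\ell]$-filter of $H_\ell$. For $\ell\ge1$ define
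\[
R_\ell=F_\ell^+F_{\ell-1}^-,\qquad V_\ell=p(R_\ell),
\]
where $p$ is the polynomial of Theorem \ref{thm:tools}(i) for $s=\beta/\sqrt{4L}$ and $\varepsilon=1/(8L)$. Let $M_i$ be the product of the matrices $V_\ell$ of stage $i$, with later steps on the left.

Apply Lemma \ref{lem:overlap} with $c=c_{\ell-1}-w$, for which $c-2w=c_\ell+w$. It shows that $\norm{F_{\ell-1}^-a}\ge\beta\norm a$ on the range of $F_\ell^+$. Hence
\[
R_\ell R_\ell^T\succeq\beta^2(F_\ell^+)^2\succeq\beta^2\Pi_\ell .
\]
For $P=[R_\ell R_\ell^T\le s^2]$ this gives $\beta^2P\Pi_\ell P\preceq s^2P$, that is, $\norm{P\Pi_\ell}^2\le1/(4L)$. Every $a$ in the range of $\Pi_\ell$ therefore satisfies
\[
\norm{V_\ell^Ta}^2\ge\Big(1-\frac1{8L}\Big)^2\Big(1-\frac1{4L}\Big)\norm a^2\ge\Big(1-\frac1{2L}\Big)\norm a^2 .
\]
Since $p(0)=0$, the vector $V_\ell^Ta$ lies in the range of $F_{\ell-1}^-$, and so in that of $\Pi_{\ell-1}$. The estimate can thus be iterated from $\ell=L$ down to $\ell=1$. The range of $\Pi_L$ contains $\mathcal S$, so $\norm{W^Ta}^2\ge\norm a^2/2$ on $\mathcal S$.

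By \eqref{eq:cost}, a filter of width $w$ for $H_\ell$ costs $\tO(\mu/(g\max\{\lambda,\tau/\kappa\}))$. In stage $i<q$ we have $1/(g\lambda)\le12\kappa_{j_i}/\gamma_{j_i}$. In stage $q$ we have $\kappa/(g\tau)\le24\kappa/\gamma$. Each $M_i$ uses $\tO(1)$ filters, which gives the stated cost. Finally, let $\ell$ be the last step of stage $i$. The rank of $M_i$ is at most that of $F_\ell^+$. As $c_\ell+w<2$, this is at most $3j_ir$ by Lemma \ref{lem:count}.
\end{proof}

\subsection{Amplification and proof of Theorem \ref{thm:main}}
We interleave the stages with single rounds of amplification, as in \cite{AA05,Amb10}. Put $n_i=3j_ir$, so that $n_0\ge d$ and $n_{i-1}=9n_i$.

\begin{lemma}\label{lem:nest}
Let $M_1,\dots,M_i$, with $i\le q$, be $d\times d$ matrices with block encodings of costs $t_1,\dots,t_i$. Suppose that $\norm{M_h\cdots M_1}_F^2\le2n_h$ for all $h\le i$. Then $M_i\cdots M_1$ is prepared at cost $\tO(\sum_{h\le i}3^{i-h}t_h)$, at a scale $\nu_i$ with $1\le\nu_i/(10\sqrt{qn_i})\le1.01$.
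\end{lemma}

\begin{proof}
Prepare $I$ at scale $\nu_0=10\sqrt{qn_0}$, using a maximally entangled state and one rotation. For $h=1,\dots,i$, apply $M_h$ to the first register, and then one round of amplification to the whole circuit built so far. Let $a_h$ be the flagged norm before that round. Then $\nu_h=\nu_{h-1}/(3-4a_h^2)$. By induction, $a_h^2\le2n_h/\nu_{h-1}^2\le1/(450q)$ and $\nu_h\ge10\sqrt{qn_h}$. The upper bound on $\nu_i$ follows from $\prod_h(1-4a_h^2/3)\ge1-4/1350$. The costs obey $C_h=3(C_{h-1}+t_h)+\tO(1)$.
\end{proof}

\begin{algorithm}[H]
\caption{QSFA for a given profile}\label{alg}
\begin{algorithmic}[1]
\Require $X$ and $\dot X$ in QRAM, a threshold $\theta$, a profile, errors $\epsilon,\eta$.
\Ensure A state $\epsilon$-close to $\ket Y$, or an estimate of $\norm Y_F$.
\State Prepare the identity matrix at scale $\nu_0$.
\For{$i=1,\dots,q$}
\State Apply the matrix $M_i$ of Lemma \ref{lem:guide} to the first register.
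\State Apply one round of amplification to the circuit built so far.
\EndFor
\State Convert the guide $W=M_q\cdots M_1$ into $Y'$ by Lemma \ref{lem:finish}.
\State Amplify the flagged component, or estimate its norm and the numbers $a_1,\dots,a_q$.
\end{algorithmic}
\end{algorithm}

\noindent\emph{Known profile.}
By Lemma \ref{lem:guide}, $M_i\cdots M_1$ is a contraction of rank at most $n_i$. So Lemma \ref{lem:nest} applies, with a factor $2$ to spare for implementation errors. Since $3^{q-i}=\sqrt{j_i}$, it prepares $W$ at scale $\nu_q=\tO(\sqrt r)$ and cost
\[
\tO\Big(\sum_{i=1}^q\sqrt{j_i}\;\frac{\mu\kappa_{j_i}}{\gamma_{j_i}}\Big)=\tO(\mu\Lambda).
\]
The block encoding of $W$ costs $\tO(\mu\kappa/\gamma)$, and $\kappa/\gamma\le\Lambda$. Lemma \ref{lem:finish} then prepares $Y'$ at scale $k\nu_q=\tO(\sqrt r)$ and cost $\tO(\mu\Lambda)$. Theorem \ref{thm:aa} produces $\ket{Y'}$ in the stated time.

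For the norm, let $a$ be the final flagged norm. We have
\[
\norm{Y'}_F=\frac{k\nu_0\,a}{\prod_{i=1}^q(3-4a_i^2)}.
\]
Estimate $a$ to relative error $\eta/10$, and each $a_i$ to additive error $\eta/(100q)$. Whenever the estimates of the $a_i$ are at most $1/2$, as they are here, the formula gives $\norm Y_F$ to relative error $\eta$. Since $\norm Y_F\le\sqrt r$, all these estimates fit in the stated time.

\medskip\noindent\emph{Unknown profile.}
Algorithm \ref{alg} uses only $r$ and the entries of the profile at the indices $j_i$. Suppose we run it with any monotone candidate entries that start at the given $\kappa$ and $\gamma$. Then $W$ is still a guide, and amplification only rescales the flagged component. So any state that the run returns is correct. Any norm estimate is also correct with high probability, provided we discard runs in which an estimated $a_i$ exceeds $1/2$. It is therefore enough to interleave $\tO(1)$ runs, one of which is fast, and to stop at the first answer.

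Fix a profile that the input fits. The input still fits it, after truncation, if $r$ is increased. By trying $r=d$ and all smaller powers of two, we may thus assume that $r$ is known, at the cost of a factor $\sqrt2$.

We next find substitutes for the numbers $\kappa_{j_i}$. Let $\Phi_0=I$, and for $b\ge1$ let $\Phi_b$ be a $[2^{-b},2^{1-b}]$-filter of $B^{1/2}$. It costs $\tO(\mu2^b)$, and $\Phi_b\Phi_{b'}=\Phi_b$ for $b>b'$. Put $b_0=0$. For $i=1,\dots,q-1$, let $b_i$ be the first $b\ge b_{i-1}$ to pass a test that accepts if $\norm{\Phi_b}_F^2\le j_ir$ and rejects if $\norm{\Phi_b}_F^2>2j_ir$.

To perform this test, use Lemma \ref{lem:nest} with $M_h=\Phi_{b_h}$ for $h<i$, or with $M_h=I$ when $b_h=b_{h-1}$. Then apply $\Phi_b$ if $b>b_{i-1}$. This prepares $\Phi_b$ at scale $\nu_{i-1}$. Since $\nu_{i-1}^2$ is within $3\%$ of $2700\,qj_ir$, measuring the flag $\tO(1)$ times decides the test with high probability. The test accepts once $2^{b-1}\ge\kappa_{j_i}$, so $2^{b_i}\le4\kappa_{j_i}$ by induction. All the tests together cost $\tO(\mu\max_j\sqrt j\,\kappa_j)\le\tO(\mu\Lambda)$.

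Set $\kappa'_1=\kappa$, and $\kappa'_{j_i}=\min\{2^{b_i},\kappa\}$ for $i<q$. These numbers are monotone, and at most $2j_ir$ singular values of $X$ lie below $1/\kappa'_{j_i}$. Finally, try all powers of two $\Lambda'$ between $1$ and $8\sqrt d\,\kappa/\gamma$. With $j$ and $j'$ ranging over the indices $j_i$, put
\[
\gamma'_j=\max\Big\{\gamma,\ \max_{j'\le j}\sqrt{j'}\,\kappa'_{j'}/\Lambda'\Big\}.
\]
Discard the candidate if $\gamma'_1>\gamma$ or if some $\gamma'_j>1-\theta$. When $4\Lambda\le\Lambda'<8\Lambda$ we have $\gamma'_j\le\gamma_j$. This candidate is kept, satisfies the hypothesis of Lemma \ref{lem:count}, and has $\sqrt j\,\kappa'_j/\gamma'_j\le\Lambda'<8\Lambda$. The analysis for a known profile applies to it, which completes the proof of Theorem \ref{thm:main}. \qed

\section{The lower bound}
We use the adversary method \cite{Amb02} in the following form. Let a nonempty biregular relation join two disjoint sets of strings over a finite alphabet. Suppose that, in any given position, each string of the first set differs from at most a fraction $\alpha$ of its neighbors, and each string of the second set from at most a fraction $\alpha'$. Then distinguishing the two sets with bounded error takes $\Omega(1/\sqrt{\alpha\alpha'})$ quantum queries.

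Fix $j\le J$. We prove the bound $\Omega(\mu\sqrt j\,\kappa_j/\gamma_j)$, and Theorem \ref{thm:lower} follows by taking the best $j$.

\medskip\noindent\emph{Parameters.}
Let $m\ge2$ be the power of two with $\mu^2/4<m\le\mu^2/2$. Put $k=\lceil j/8\rceil$, $b=\lfloor r/2\rfloor$ and $u=16/\kappa_j^2\le1$. Define
\[
z(\sigma)=\frac{u\sigma^2}{1-(1+u)\sigma^2},\qquad z_0=z(\theta),\qquad z_1=z(\rho_j),\qquad\rho_j=\theta+\gamma_j .
\]
On $[0,1/2]$ the denominator lies in $[1/2,1]$, and $2u\sigma\le z'(\sigma)\le8u\sigma$. Hence
\begin{equation}\label{eq:z}
u\rho_j^2\le z_1\le1/2,\qquad u\gamma_j^2\le z_1-z_0\le8u\rho_j\gamma_j .
\end{equation}
Let $c$ be the least even integer with $c\ge2/(z_1-z_0)$. Put $t_0=\lfloor cz_0\rfloor$, $t_1=\lceil cz_1\rceil$ and $\Delta=t_1-t_0$. Then $t_1\le c/2$ and $0<\Delta\le2c(z_1-z_0)$.

\medskip\noindent\emph{The dataset.}
There are two kinds of samples. The \emph{moving} samples form one class together with a single zero sample, and each of them is paired with that zero sample. Each \emph{still} sample forms a class of its own. Thus $X$ contains all the samples, and $\dot X$ consists of the moving ones.

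Take $\lceil2k/m\rceil$ blocks of $m$ coordinates. In each block fix an orthonormal Hadamard basis, with entries $\pm m^{-1/2}$, and call half of its vectors \emph{default}. Among the other basis vectors choose $k$ in total, and call them \emph{active}. For each active $h$ add a new coordinate vector $e_h$, and put $e_h=0$ for all other $h$. Add one more coordinate vector $e_*$. The samples are as follows.
\begin{enumerate}
\item For every basis vector $h$, there are $c$ moving samples $(h+e_h)/(2\sqrt c)$.
\item There is a still sample $e_*$, and a still sample $2e_h/\kappa_j$ for every active $h$.
\item For every default $h$ there are $c$ \emph{slots}. A slot is a moving sample $h'/(2\sqrt c)$, where either $h'=h$ (the slot is \emph{empty}) or $h'$ is an active vector of the same block.
\end{enumerate}
The hidden string lists the contents of the slots. In a \emph{no-instance}, every active vector fills $t_1$ slots. In a \emph{yes-instance}, one active vector fills $t_0$ slots and each of the others fills $t_1$.

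Take the direct sum of $b$ copies of this dataset, all with the same hidden string and sharing the zero sample. Since $d/r\ge\mu^2\ge4$ and $k\le d/(8r)+1$, each copy uses at most $m+3k+1\le7d/(8r)+4<2d/r$ coordinates. So fewer than $d$ coordinates are used. For every remaining coordinate, add its unit vector as a moving sample. The number of samples is $O(cd)$, which is polynomial by \eqref{eq:z}.

\medskip\noindent\emph{The spectra.}
Both $\dot X^T\dot X$ and $B$ are block diagonal in the basis that we have chosen. On the plane spanned by $h$ and $e_h$, for an active $h$ that fills $cz$ slots, they are
\[
\frac14\begin{pmatrix}1+z&1\\1&1\end{pmatrix}\qquad\text{and}\qquad\frac14\begin{pmatrix}1+z&1\\1&1+u\end{pmatrix}.
\]
The second matrix has trace in $[1/2,1]$ and determinant at least $u/16=\kappa_j^{-2}$. So $X$ has one singular value in $[1/2,1]$ and one in $[1/\kappa_j,1]$ on this plane. The squared slowness values are $1$ and the ratio of the determinants, $z/(z+u+zu)$. This ratio increases with $z$ and equals $\sigma^2$ at $z=z(\sigma)$. The smaller slowness value is therefore at least $\rho_j$ if $h$ fills $t_1$ slots, and at most $\theta$ if it fills $t_0$.

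On every other Hadamard vector the singular value lies in $[1/2,1]$ and the slowness is $1$. On each copy of $e_*$ the singular value is $1$ and the slowness is $0$. On the remaining coordinates both are $1$.

It follows that $\norm X=\norm{\dot X}=1$ and that the input is gapped. It has $b$ slow features in a no-instance and $2b$ in a yes-instance. We check the profile at each index $i$. For $i\le j$, no singular value is below $1/\kappa_i$, and at most $2b\le r$ slowness values are below $\theta+\gamma_i$. For $i>j$, at most $kb\le(i-1)r$ singular values are below $1/2$, and at most $(k+1)b\le ir$ slowness values differ from $1$. Finally, every row has at most $m+1\le\mu^2$ nonzero entries and every column has norm at most $1$. The choice $p=0$ gives $\mu(X),\mu(\dot X)\le\mu$.

\medskip\noindent\emph{The reduction.}
The absolute values of the entries of $X$ and $\dot X$ do not depend on the hidden string. So every stored norm and partial sum is known in advance, and every sign depends on at most one slot. A QRAM query is thus simulated by two queries to the string.

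Measuring the second register of $\ket Y$ gives one of the $b$ coordinates $e_*$ with probability $1$ in a no-instance, and with probability $1/2$ in a yes-instance. Hence a constant number of states within trace distance $1/10$ of $\ket Y$ distinguish the two cases.

Relate a no-instance to every yes-instance obtained from it by emptying $\Delta$ slots that hold the same active vector. A no-instance has $k\binom{t_1}{\Delta}$ neighbors, and a given slot changes in a fraction at most $\alpha=\Delta/(kt_1)$ of them. The neighbors of a yes-instance are obtained by filling $\Delta$ of the empty slots in the block of the deficient vector. A block has $cm/2$ slots, of which at most $(m/2)t_1\le cm/4$ are filled. So we may take $\alpha'=4\Delta/(cm)$.

For biregularity, the blocks in which a deficiency can occur should contain equally many active vectors. This is automatic if there is one block. Otherwise, place $m/2$ active vectors in every block except possibly the last, and allow deficiencies only in those full blocks. At least $k/2$ active vectors remain eligible, so $\alpha\le2\Delta/(kt_1)$ in all cases. By \eqref{eq:z},
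\[
\frac1{\sqrt{\alpha\alpha'}}\ \ge\ \frac{\sqrt{kt_1cm/8}}{\Delta}\ \ge\ \frac{\sqrt{kmz_1}}{6(z_1-z_0)}\ \ge\ \frac{\sqrt{km}\;\kappa_j}{192\,\gamma_j}\ =\ \Omega\Big(\mu\sqrt j\,\frac{\kappa_j}{\gamma_j}\Big).
\]
This proves Theorem \ref{thm:lower}. \qed

\medskip
For $j=1$ the instance has $2b+1\le r+1$ classes. Its graph is a star together with isolated vertices, so the nonzero Laplacian eigenvalues are at least $1\ge4\tau^2$. It thus meets the hypothesis of Theorem \ref{thm:graph}, and shows that the time $\tO(\mu\kappa/\gamma)$ obtained there for classification is optimal.

\end{document}
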